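\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thmm}{Theorem}
\newtheorem{lemm}{Lemma}

\newcommand{\E}{\widetilde{\mathbb E}}
\newcommand{\PP}{\widetilde{\mathbb P}}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbb I}
\newcommand{\Bb}{\beta_{\rm b}}
\newcommand{\Bs}{\beta_{\rm s}}

\begin{document}

\title[Round-Trip Versus Repeated Pairs Trading]{Sharp Bounds for Round-Trip Versus Repeated Pairs Trading Under Geometric Brownian Motions and Exponential L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much a pairs trader can gain by making arbitrarily many round trips instead of one. The trader starts flat, holds at most one unit of the pair, pays a proportional commission, and discounts at a rate exceeding the return rates of both stocks. We first allow only long and flat positions. If the two log-prices form a L\'evy process, repeated trading is worth at most twice the optimal single round trip. If the prices are geometric Brownian motions whose ratio has positive volatility, the factor is $e/2$. Thus the round-trip rule of Crawford Das, Tie and Zhang always earns at least $2/e$ of the value of repeated trading. We then allow short positions as well, and show that the factor is $2$ in both classes of models. Each constant is the best possible over its class.
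\end{abstract}

\maketitle

\section{Introduction}

This paper studies how far the optimal round-trip pairs trade can be improved by trading again. A pairs position is long one stock and short another \cite{Gatev}, and a round trip opens such a position once and closes it once. Crawford Das, Tie and Zhang \cite{CTZ} found the optimal round trip for two geometric Brownian motions, first with long and flat positions and then with short positions added. Tie, Zhang and Zhang \cite{TZZ} had earlier solved the long--flat problem with no limit on the number of trades. The two solutions are given by different threshold curves, and the formulas do not show how far apart the values can be. Repeated trading can use very many round trips when the commission is small, so one might expect the ratio of the values to be unbounded.

We show that the ratio is bounded by an absolute constant, even when the prices jump, and we find the best constants. Suppose that the trader starts flat, holds at most one unit of the pair, and discounts at a rate above both return rates. The table gives the smallest $C$ such that repeated trading is worth at most $C$ times one round trip, for all model parameters, initial prices and commission rates $K\in[0,1)$. In the Brownian case the price ratio is assumed to have positive volatility, as in \cite{CTZ}.

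\begin{center}
\begin{tabular}{|l|c|c|}
\hline
positions & geometric Brownian & exponential L\'evy\\
\hline
long, flat & $e/2$ (Theorem \ref{T2}) & $2$ (Theorem \ref{T1})\\
\hline
long, flat, short & $2$ (Theorem \ref{T3}) & $2$ (Theorem \ref{T3})\\
\hline
\end{tabular}
\end{center}

\noindent The examples that approach these constants have zero or small positive commissions. We do not determine the best constant for a fixed $K>0$.

Earlier comparisons between limited and unlimited switching concern a large number $n$ of switches. Bayraktar and Egami \cite{BE} prove convergence of the values for one-dimensional diffusions. Hamad\`ene and Jeanblanc \cite{HJ} obtain an error of order $1/n$ for two modes with constant positive switching costs, with a constant that depends on the model. Leung, Li and Wang \cite{LLW} solve both the single and the repeated problem for a mean-reverting price. We know of no earlier parameter-free bound on the ratio of the two values, even for geometric Brownian motions. Our bounds resemble prophet inequalities, such as the factor $2$ of Correa et al.\ \cite{Correa} for trading at i.i.d.\ prices. There the stronger trader knows the future, whereas here both traders have the same information.

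We use the change of numeraire of Gerber and Shiu \cite{GS}, and the Wiener--Hopf solution of one-sided stopping problems due to Darling, Liggett and Taylor \cite{DLT} and Mordecki \cite{Mordecki}; see also \cite{BL}. The new step is an estimate for the value of the right to re-enter. It bounds the reward of repeated trading by a weighted sum of the rewards of two single round trips, with total weight at most $2$. The optimal repeated strategy is never needed.

\section{Problem Formulation}

Let $(L^1,L^2)$ be a two-dimensional L\'evy process on its canonical path space, with right-continuous natural filtration $(\F_t)$. The stock prices are $X^i_t=x_ie^{L^i_t}$ with $x_i>0$. We assume throughout that
\begin{equation}\label{ass}
\mathbb E\, e^{L^i_t}=e^{\mu_it}\quad\text{and}\quad \rho>\mu_i,\qquad i=1,2,
\end{equation}
where $\rho$ is the discount rate. The dependence between $L^1$ and $L^2$ is arbitrary. Continuous paths give the geometric Brownian motions of \cite{CTZ,TZZ}.

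One unit of the pair $\mathbf Z$ is long one share of the first stock and short one share of the second. Let $K\in[0,1)$ be the commission rate, and put $\Bb=1+K$, $\Bs=1-K$ and $\beta=\Bb/\Bs\ge1$. The discounted proceeds of buying and of selling $\mathbf Z$ at time $\tau$ are
\[
R^{1}_\tau=e^{-\rho\tau}(\Bs X^2_\tau-\Bb X^1_\tau),\qquad
R^{-1}_\tau=e^{-\rho\tau}(\Bs X^1_\tau-\Bb X^2_\tau).
\]
Every discounted quantity is taken to be zero on $\{\tau=\infty\}$. A long--flat strategy with $n$ round trips is a sequence $\Lambda$ of stopping times $\tau_1\le\dots\le\tau_{2n}\le\infty$, and its reward is
\[
J(x_1,x_2,\Lambda)=\mathbb E\sum_{k=1}^n\big(R^1_{\tau_{2k-1}}+R^{-1}_{\tau_{2k}}\big).
\]
Let $V(x_1,x_2)$ be the supremum of $J$ over strategies with $n=1$. This is the function $V_0$ of \cite[Section 2]{CTZ}. Let $V^\infty(x_1,x_2)$ be the supremum over all $n$ and all strategies. Clearly $0\le V\le V^\infty$.

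Infinite sequences of trades, valued by the upper limit of the rewards of their first $n$ round trips, give the same $V^\infty$. Requiring every position to be closed also changes nothing: by \eqref{ass}, replacing each $\tau_j$ by $\tau_j\wedge t$ changes $J$ by $o(1)$ as $t\to\infty$.

\section{Properties of the Value Functions}\label{S3}

Put $Y_t=X^2_t/X^1_t$, $y=x_2/x_1$ and $r=\rho-\mu_1>0$. Let $\PP$ be the measure with density $e^{L^1_t-\mu_1t}$ on $\F_t$. Under $\PP$, the process $\log(Y_t/y)$ is L\'evy and $\E Y_t=ye^{(\mu_2-\mu_1)t}$. In particular, $e^{-rt}Y_t$ is a supermartingale. For a stopping time $\tau$, an event $A\in\F_\tau$ and a Borel function $g$ with $|g(z)|\le C(1+z)$,
\begin{equation}\label{num}
\mathbb E[e^{-\rho\tau}X^1_\tau g(Y_\tau);A]=x_1\E[e^{-r\tau}g(Y_\tau);A].
\end{equation}
We write $P_\tau g(y)=\E[e^{-r\tau}g(Y_\tau)]$. In these units a purchase and a sale pay
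\[
b(y)=\Bs y-\Bb,\qquad s(y)=\Bs-\Bb y,
\]
and $b(y)+s(y)=-2K(1+y)\le0$.

On a product extension of the space, let $\zeta$ be an independent exponential time of rate $r$. Given $\F_\tau$, the event $\{\tau<\zeta\}$ has probability $e^{-r\tau}$, and on that event $(Y_{\tau+t}/Y_\tau)_{t\le\zeta-\tau}$ is an independent copy of $(Y_t/y)_{t\le\zeta}$. We call this the restart property.

Let $M\ge1$ and $I\in(0,1]$ be independent, with the laws of $\sup_{t\le\zeta}Y_t/y$ and $\inf_{t\le\zeta}Y_t/y$. The Wiener--Hopf factorization \cite[Section 45]{Sato}, which holds for every L\'evy process, states that
\begin{equation}\label{WH}
Y_\zeta/y\ \text{ has the law of }\ MI.
\end{equation}
Put $m=\E M$ and $\ell=\E I$. Then $m\ell=r/(\rho-\mu_2)$, so $m<\infty$. Define
\[
T=M/m,\qquad U=I/\ell,\qquad y_0=m\ell/\beta.
\]
Thus $T$ and $U$ are independent and have mean one. The first lemma is standard.

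\begin{lemm}\label{L1}
Let $c>0$, $\tau=\inf\{t:Y_t>c\}$ and $\sigma=\inf\{t:Y_t<c\}$. For $g$ as above, put $g_+(z)=\E g(zM)$ and $g_-(z)=\E g(zI)$. Then
\[
\E[g(yM);\,yM>c]=P_\tau g_+(y),\qquad \E[g(yI);\,yI<c]=P_\sigma g_-(y).
\]
\end{lemm}

\begin{proof}
Up to a null set, $\{\sup_{t\le\zeta}Y_t>c\}=\{\tau<\zeta\}$. On this event the supremum over $[0,\zeta]$ equals the supremum over $[\tau,\zeta]$. Apply the restart property. The second identity is proved in the same way.
\end{proof}

Next, define
\[
\theta_0=\PP(T>1),\quad \theta_1=\E[T;T>1],\quad
\eta_0=\PP(U<1),\quad \eta_1=\E[U;U<1].
\]
Clearly $\theta_0\le\theta_1$ and $\eta_1\le\eta_0$, and in each case equality forces both sides to be zero. The next lemma is the source of the constant $2$. It is a multiplicative relative of the ``new worse than used'' property of geometric sums \cite{Brown}.

\begin{lemm}\label{L2}
We have $\theta_0+\theta_1\le1$ and $\eta_0+\eta_1\le1$. In particular, $\theta_0\le1/2$.
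\end{lemm}

\begin{proof}
Apply Lemma \ref{L1} with $y=1$ and $c=m$, to $g(z)=z$ and to $g=1$. Since $Y_\tau\ge m$, we get $\theta_1\ge m\theta_0$. Since $T\ge1/m$, we also have $1-\theta_1\ge(1-\theta_0)/m$. Multiplying gives $\theta_1(1-\theta_1)\ge\theta_0(1-\theta_0)$, that is,
\[
(\theta_1-\theta_0)(1-\theta_0-\theta_1)\ge0.
\]
This proves the first claim. Similarly, Lemma \ref{L1} with $c=\ell$ gives $\eta_1\le\ell\eta_0$, and $U\le1/\ell$ gives $1-\eta_1\le(1-\eta_0)/\ell$. Hence $(\eta_0-\eta_1)(1-\eta_0-\eta_1)\ge0$.
\end{proof}

The values of a single sale and of a single purchase are
\[
w_1(y)=\E\, s(yU)^+,\qquad w_{-1}(y)=\E\, b(yT)^+ .
\]
These are the formulas of \cite{DLT,Mordecki}, and we include the short proof. Put $h=b+w_1$. This is the reward for buying now and then selling optimally.

\begin{lemm}\label{L3}
For stopping times $\sigma\le\tau$,
\[
\E[e^{-r\tau}s(Y_\tau)\mid\F_\sigma]\le\E[e^{-r\tau}w_1(Y_\tau)\mid\F_\sigma]\le e^{-r\sigma}w_1(Y_\sigma),
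\]
with equality throughout if $\tau=\inf\{t\ge\sigma:Y_t<\ell/\beta\}$. The same holds for $b$ and $w_{-1}$, with equality if $\tau=\inf\{t\ge\sigma:Y_t>m\beta\}$. Consequently,
\begin{equation}\label{V}
V(x_1,x_2)=x_1\sup_\tau P_\tau h(y).
\end{equation}
\end{lemm}

\begin{proof}
Jensen's inequality gives $s\le w_1$. By the restart property,
\[
e^{-r\tau}w_1(Y_\tau)=\E\Big[s\Big(\ell^{-1}\inf_{\tau\le t\le\zeta}Y_t\Big)^+\ind_{\{\tau<\zeta\}}\,\Big|\,\F_\tau\Big].
\]
The variable inside is nonincreasing in $\tau$, which gives the second inequality. The case of equality is Lemma \ref{L1} with $g(z)=s(z/\ell)$ and $c=\ell/\beta$, for which $g_-=s$. The proof for $w_{-1}$ uses the supremum instead. Optimizing over $\tau_2$ for fixed $\tau_1$ gives \eqref{V}.
\end{proof}

To bound repeated trading, we let the trader make every purchase after the first at the selling price. Put $f(z)=s(z/(m\ell))$, so that $f(z)\ge0$ exactly when $z\le y_0$. Define
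\[
\bar w(y)=\E\, s(yTU)^+,\qquad H(y)=b(y)+\bar w(y)=\E\, h(yT).
\]
By \eqref{WH} and the restart property,
\begin{equation}\label{rep}
\begin{aligned}
e^{-r\tau}s(Y_\tau)&=\E[f(Y_\zeta)\ind_{\{\tau<\zeta\}}\mid\F_\tau],\\
e^{-r\tau}\bar w(Y_\tau)&=\E[f(Y_\zeta)^+\ind_{\{\tau<\zeta\}}\mid\F_\tau].
\end{aligned}
\end{equation}

\begin{lemm}\label{L4}
\textup{(a)} For every long--flat strategy $\Lambda$ there is a stopping time $\sigma$, with $Y_\sigma\ge y_0$ on $\{\sigma<\infty\}$, such that $J(x_1,x_2,\Lambda)\le x_1P_\sigma H(y)$.

\textup{(b)} If $K=0$, then $V^\infty(x_1,x_2)=x_1H(y)$.
\end{lemm}

\begin{proof}
(a) Use $b\le-s$ for all purchases but the first. By \eqref{rep},
\[
J/x_1\le P_{\tau_1}b(y)+\E\Big[f(Y_\zeta)\sum_{j=2}^{2n}(-1)^j\ind_{\{\tau_j<\zeta\}}\Big].
\]
The sum is $0$ or $1$, and it vanishes unless $\tau_1<\zeta$. Hence $J/x_1\le P_{\tau_1}H(y)$.

Let $\sigma=\inf\{t\ge\tau_1:Y_t>y_0\}$. We have $H(y)=\E\chi(Y_\zeta)$, where $\chi(z)=b(z/(m\ell))+f(z)^+$. For $z\le y_0$, $\chi(z)=(b+s)(z/(m\ell))\le0$. Therefore
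\[
P_{\tau_1}H(y)-P_\sigma H(y)=\E[\chi(Y_\zeta);\,\tau_1<\zeta<\sigma]\le0.
\]

(b) Now $b=-s$ and $H(y)=\E f(Y_\zeta)^-$. If $\pi_t$ denotes the position at time $t$, then \eqref{rep} gives
\begin{equation}\label{free}
J=-x_1\E[\pi_\zeta f(Y_\zeta)],
\end{equation}
so $J\le x_1H(y)$. Conversely, for $0\le k<N^2$, hold $\mathbf Z$ on $[k/N,(k+1)/N)$ exactly when $Y_{k/N}>y_0$, and stay flat after time $N$. Since $Y$ is almost surely continuous at $\zeta$ and $f(y_0)=0$, dominated convergence shows that $J\to x_1H(y)$ as $N\to\infty$.
\end{proof}

\section{The Value of Re-entry}

The difference $D=H-h=\bar w-w_1$ measures the right to trade again. We bound it by a constant $\Delta$, and then show that a single round trip can recover this constant by entering later. Write
\begin{equation}\label{D}
D(y)=\Bs\E\,\phi(\beta yU),\qquad \phi(z)=\E(1-zT)^+-(1-z)^+\ge0.
\end{equation}
On $[0,1]$, $\phi(z)=\E(zT-1)^+$ is nondecreasing. On $[1,\infty)$, $\phi(z)=\E(1-zT)^+$ is nonincreasing, and it vanishes for $z\ge m$ because $T\ge1/m$. Put
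\[
\Delta=\Bs\E\,\phi(1\wedge mI)=\Bs\E\big(T(1\wedge mI)-1\big)^+.
\]

\begin{lemm}\label{L5}
\textup{(a)} For all $y>0$, $D(y)\le\Delta$.

\textup{(b)} For all $y\ge y_0$, $\Delta\le\E[h(yT)-Th(y);\,T>1]$.
\end{lemm}

\begin{proof}
(a) We have $\phi(z)\le\phi(1\wedge z)\ind_{\{z<m\}}$ and $\beta yU=myI/y_0$. Let $g(z)=\Bs\phi(1\wedge mz/y_0)$, which is nonnegative and nondecreasing. Let $\sigma=\inf\{t:Y_t<y_0\}$. Since $Y_\sigma\le y_0$, Lemma \ref{L1} gives
\[
D(y)\le\E[g(yI);\,yI<y_0]=P_\sigma g_-(y)\le g_-(y_0)=\Delta.
\]

(b) For $\xi\ge1$ and $z\ge0$, checking the cases $z\le1$ and $z\ge1$ shows that
\[
(\xi-1)+(1-\xi z)^+-\xi(1-z)^+=\big(\xi(1\wedge z)-1\big)^+.
\]
Also, $b(\xi y)-\xi b(y)=(\xi-1)\Bb\ge(\xi-1)\Bs$. Take $z=\beta yU$, which is at least $mI$ because $y\ge y_0$. We obtain
\[
h(\xi y)-\xi h(y)\ge\Bs\E\big(\xi(1\wedge mI)-1\big)^+.
\]
Integrate over $\xi>1$ against the law of $T$. The right side becomes $\Delta$, since it vanishes for $\xi\le1$.
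\end{proof}

\begin{lemm}\label{L6}
Let $y\ge y_0$ and $\tau=\inf\{t:Y_t>my\}$. Then
\begin{equation}\label{key}
H(y)\le\frac{1-\theta_0-\theta_1}{1-\theta_0}\,h(y)+\frac1{1-\theta_0}\,P_\tau h(y).
\end{equation}
\end{lemm}

\begin{proof}
Put $Q=\E[h(yT);T>1]$. Lemma \ref{L1} with $c=my$ gives $Q=P_\tau H(y)$ and $\theta_0=P_\tau1(y)$. By the two parts of Lemma \ref{L5},
\[
Q\le P_\tau h(y)+\theta_0\Delta\le P_\tau h(y)+\theta_0\big(Q-\theta_1h(y)\big).
\]
Hence
\[
Q\le\frac{P_\tau h(y)-\theta_0\theta_1h(y)}{1-\theta_0}.
\]
The function $h$ is convex on $[0,\infty)$ and $h(0)=-2K\le0$. Thus $h(\xi y)\le\xi h(y)$ for $0\le\xi\le1$, and
\[
H(y)-Q=\E[h(yT);T\le1]\le(1-\theta_1)h(y).
\]
Adding the last two displays gives \eqref{key}. No assumption on the sign of $h(y)$ was used.
\end{proof}

\section{Comparison Theorem}

\begin{thmm}\label{T1}
For every exponential L\'evy pair satisfying \eqref{ass}, every $K\in[0,1)$ and all $x_1,x_2>0$,
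\[
V^\infty(x_1,x_2)\le\Big(2-\frac{\theta_1-\theta_0}{1-\theta_0}\Big)V(x_1,x_2)\le2V(x_1,x_2).
\]
For every $C<2$ there are such a pair, a rate $K>0$ and initial prices for which two round trips earn more than $CV(x_1,x_2)$.
\end{thmm}

\begin{proof}
There are four steps.

\smallskip\noindent\textbf{Step 1: The upper bound.}
Given $\Lambda$, take $\sigma$ from Lemma \ref{L4}(a) and put $\sigma'=\inf\{t\ge\sigma:Y_t>mY_\sigma\}$. By \eqref{key} and the strong Markov property,
\[
J/x_1\le P_\sigma H(y)\le\frac{1-\theta_0-\theta_1}{1-\theta_0}P_\sigma h(y)+\frac1{1-\theta_0}P_{\sigma'}h(y).
\]
Both weights are nonnegative by Lemma \ref{L2}. Now apply \eqref{V}.

\smallskip\noindent\textbf{Step 2: A model in which one round trip earns little.}
Fix $\varepsilon\in(0,1)$. Let $N_t$ be a Poisson process of rate $\nu$, where $\nu$ is so small that $d=\varepsilon^2(2+\nu)/\nu>1$. Take
\[
K=0,\quad\rho=1,\quad X^1_t\equiv1,\quad X^2_t=Y_t=ye^{-t}d^{N_t},\quad y=\frac1{2(1-\varepsilon)}.
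\]
Then $\mu_1=0$ and $\mu_2=\varepsilon^2(2+\nu)-\nu-1<1$, so \eqref{ass} holds, and $\PP=\mathbb P$. If $\sigma$ is the first jump time, then
\begin{equation}\label{jump}
\E[e^{-\sigma}Y_\sigma]=\frac{\nu d}{2+\nu}\,Y_0=\varepsilon^2Y_0.
\end{equation}
Since $Y_t\ge Y_0e^{-t}$, Lemma \ref{L3} gives
\[
h(z)\le z-1+\max_{0\le u\le1}u(1-zu)=z\Big[\Big(1-\frac1{2z}\Big)^+\Big]^2.
\]
So $h(z)\le z$ for all $z$, and $h(z)\le\varepsilon^2z$ for $z\le y$.

Let $\tau$ be any stopping time. On $\{\tau<\sigma\}$ we have $Y_\tau\le y$. By \eqref{jump} and the strong Markov property, on that event
\[
e^{-\tau}h(Y_\tau)\le\varepsilon^2e^{-\tau}Y_\tau=\E[e^{-\sigma}Y_\sigma\mid\F_\tau].
\]
Since $e^{-t}Y_t$ is a nonnegative supermartingale, we also have
\[
\E[e^{-\tau}h(Y_\tau);\tau\ge\sigma]\le\E[e^{-\sigma}Y_\sigma;\tau\ge\sigma].
\]
Adding the two contributions gives $V(1,y)\le\varepsilon^2y$.

\smallskip\noindent\textbf{Step 3: Two round trips.}
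Let $t_0=-\log(1-\varepsilon)$, so that $ye^{-t_0}=1/2$. Buy at time $0$. If $\sigma>t_0$, sell at $t_0$ and buy again at $\sigma$. Make no other trade. The reward is
\[
y-1+(1-\varepsilon)^{1+\nu}\Big(\frac12+\frac{\varepsilon^2}2-\frac\nu{1+\nu}\Big).
\]
As $\nu\to0$, this tends to $\varepsilon^2y\,[1+(1-\varepsilon)^2]$. Given $C\in(0,2)$, choose $\varepsilon$ and then $\nu$ so small that the reward exceeds $C\varepsilon^2y$.

\smallskip\noindent\textbf{Step 4: Positive commissions.}
The reward of a fixed strategy is continuous in $K$, and $V$ is nonincreasing in $K$. So a strict inequality $J>CV$ at $K=0$ persists for small $K>0$.
\end{proof}

No such bound holds if the increments are independent but not stationary. Take $K=0$, $\rho=1$, $X^1_t\equiv1$ and $X^2_t=1+\cos(Nt)/(3N)$ with $N\ge1$. The return rates never exceed $1/2$, and one round trip earns at most $2/(3N)$. Trading at all the times $k\pi/N$ earns at least $1/(3\pi)$.

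\section{Geometric Brownian Motions}\label{S6}

In this section $(L^1,L^2)$ is continuous and $\lambda=\frac12\operatorname{Var}(L^2_1-L^1_1)>0$. Let $a>1$ and $-q<0$ be the roots of
\[
\lambda\delta(\delta-1)+(\mu_2-\mu_1)\delta=r.
\]
They are called $\delta_1$ and $\delta_2$ in \cite{CTZ}. We have $\rho-\mu_1=\lambda aq$ and $\rho-\mu_2=\lambda(a-1)(1+q)$, so every pair $a>1$, $q>0$ arises from a model satisfying \eqref{ass}.

The processes $e^{-rt}Y_t^{a}$ and $e^{-rt}Y_t^{-q}$ are $\PP$-martingales. Optional stopping gives $\PP(M>\xi)=\xi^{-a}$ and $\PP(I<1/\xi)=\xi^{-q}$ for $\xi\ge1$. Thus
\[
m=\frac a{a-1},\qquad \ell=\frac q{1+q}.
\]
Put $G(z)=\E(zI-1)^+$ and $F(z)=\E\,G(zM)$. With $z=y/y_0$,
\begin{equation}\label{hH}
h(y)=\Bs G(mz)-2K(1+y),\qquad H(y)=\Bs F(z)-2K(1+y).
\end{equation}
The function $G$ vanishes on $(0,1]$. For $z\ge1$,
\begin{equation}\label{GF}
G(z)=\ell z-1+\frac{z^{-q}}{1+q},\qquad
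F(z)=m\ell z-1+\frac{a\,z^{-q}}{(a+q)(1+q)}.
\end{equation}
Moreover,
\begin{equation}\label{F1}
F(z)=az^a\int_z^\infty G(u)u^{-a-1}\,du,\qquad F(1)=\frac q{(a-1)(a+q)}.
\end{equation}

\begin{lemm}\label{L7}
Let $\gamma=m^a/(1+m)$. Then $1<\gamma<e/2$ and $G(m^2)\ge(1+m)F(1)$.
\end{lemm}

\begin{proof}
We have $a-1=1/(m-1)$ and $\log m\ge(m-1)/m$. Hence $m^{a-1}\ge e^{1/m}>1+1/m$, so $\gamma>1$. By Jensen's inequality,
\[
a\log m-1=\frac1{m-1}\int_1^m\log u\,du<\log\frac{1+m}2,
\]
so $\gamma<e/2$. Next, \eqref{GF} and \eqref{F1} give
\[
(1+q)\big[G(m^2)-(1+m)F(1)\big]=m^{-2q}-\frac{a(a-1-q)}{(a-1)(a+q)}.
\]
This is positive if $q\ge a-1$. If $q<a-1$, then
\begin{align*}
\log\frac{(a-1)(a+q)}{a(a-1-q)}&=\int_0^q\Big(\frac1{a+u}+\frac1{a-1-u}\Big)du\\
&\ge q\Big(\frac1a+\frac1{a-1}\Big)\ge2q\int_{a-1}^a\frac{du}u=2q\log m.
\end{align*}
The first inequality holds because the integrand is increasing, and the second because $1/u$ is convex.
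\end{proof}

\begin{thmm}\label{T2}
For geometric Brownian motions with $\lambda>0$ satisfying \eqref{ass}, every $K\in[0,1)$ and all $x_1,x_2>0$,
\[
V^\infty(x_1,x_2)\le\gamma V(x_1,x_2)\le\frac e2\,V(x_1,x_2).
\]
No constant smaller than $e/2$ is valid over this class, even if $K>0$ is required.
\end{thmm}

\begin{proof}
\textbf{Step 1: An inequality without commissions.}
Let $\xi_0=\gamma^{1/(a-1)}$. Since $1<\gamma<m^{a-1}$, we have $1<\xi_0<m$. For $z\ge1$ put $\xi=\xi(z)=\max\{m/z,\xi_0\}$. We claim that
\begin{equation}\label{gbm}
F(z)\le\gamma\,\xi^{-a}G(m\xi z).
\end{equation}
If $1\le z\le m/\xi_0$, then \eqref{F1} and Lemma \ref{L7} give
\[
F(z)\le z^aF(1)\le\frac{z^aG(m^2)}{1+m}=\gamma(m/z)^{-a}G(m^2),
\]
which is \eqref{gbm}. If $z\ge m/\xi_0$, then $\gamma\xi^{-a}=1/\xi_0$. By \eqref{GF},
\[
z^q\big[G(m\xi_0z)/\xi_0-F(z)\big]=(1-1/\xi_0)z^q+\text{constant}.
\]
This is increasing in $z$, and it is nonnegative at $z=m/\xi_0$ by the first case. The claim follows.

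\smallskip\noindent\textbf{Step 2: The upper bound.}
Since $\xi\ge\xi_0>1$, we have $\gamma\xi^{-a}\le1/\xi$, and hence $\gamma\xi^{-a}(1+\xi y)\le1+y$. Together with \eqref{hH} and \eqref{gbm}, this gives
\[
H(y)\le\gamma\,\xi^{-a}h(\xi y)\qquad\text{for } y\ge y_0,\ \xi=\xi(y/y_0).
\]
By continuity of paths, $\xi^{-a}h(\xi y)=P_\tau h(y)$ for $\tau=\inf\{t:Y_t>\xi y\}$. Given $\Lambda$, take $\sigma$ from Lemma \ref{L4}(a) and put $\sigma'=\inf\{t\ge\sigma:Y_t>\xi(Y_\sigma/y_0)Y_\sigma\}$. Then
\[
J\le x_1P_\sigma H(y)\le\gamma x_1P_{\sigma'}h(y)\le\gamma V.
\]

\smallskip\noindent\textbf{Step 3: Sharpness.}
Take $K=0$ and $(x_1,x_2)=(1,y_0)$. By Lemma \ref{L4}(b), $V^\infty=F(1)$. The function $u\mapsto G(e^u)$ and its derivative vanish at $0$, and its second derivative is at most $qe^u$ for $u>0$. So $G(e^u)\le qu^2e^u/2$ for $u\ge0$. Since $e^{-rt}(Y_t/y_0)^a$ is a nonnegative martingale, \eqref{V} yields
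\[
V\le\sup_{z>0}z^{-a}G(mz)\le\frac{qm^a}2\sup_{u\ge0}u^2e^{-(a-1)u}=\frac{2qm^a}{e^2(a-1)^2}.
\]
Therefore
\begin{equation}\label{low}
\frac{V^\infty}V\ge\frac{e^2(a-1)}{2m^a(a+q)}.
\end{equation}
As $a\to\infty$ with $q$ fixed, $m^a\to e$ and the right side tends to $e/2$. Step 4 in the proof of Theorem \ref{T1} extends the conclusion to small $K>0$.
\end{proof}

\section{A Numerical Example}\label{S7}

The table compares the two bounds in the proof of Theorem \ref{T2} for $q=1$. Both tend to $e/2=1.35914\ldots$

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$a$ & $10$ & $100$ & $1000$\\
\hline
lower bound \eqref{low} & $1.0540$ & $1.3255$ & $1.3557$\\
\hline
upper bound $\gamma$ & $1.3585$ & $1.3591$ & $1.3591$\\
\hline
\end{tabular}
\end{center}

For the Walmart--Target calibration in \cite{CTZ}, the thresholds tabulated at $K=0$ give $\ell=0.85698$, $m=1.31911$ and the entry level $1.27670$. Hence $a\approx4.134$, $q\approx5.992$ and $y_0\approx1.130$. At $K=0$ and $(x_1,x_2)=(1,y_0)$ we find $V\approx0.175$ and $V^\infty\approx0.189$. Repeated trading adds about $8\%$.

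\section{A Second Formulation with Short Positions}

We now let each round trip be long or short, as in \cite[Section 7]{CTZ}. The prices are again a general exponential L\'evy pair satisfying \eqref{ass}. A strategy consists of stopping times $\tau_1\le\dots\le\tau_{2n}$ and $\F_{\tau_{2k-1}}$-measurable directions $u_k\in\{1,-1\}$. Its reward is
\[
\mathbb E\sum_{k=1}^n\big(R^{u_k}_{\tau_{2k-1}}+R^{-u_k}_{\tau_{2k}}\big).
\]
Let $W(x_1,x_2)$ be the supremum with $n=1$, and let $W^\infty(x_1,x_2)$ be the supremum over all $n$. Interchanging the two stocks exchanges $R^1$ and $R^{-1}$, so it leaves both problems unchanged.

\section{Properties of the Value Functions with Short Positions}

For geometric Brownian motions, the following identity can be read off from \cite[Theorems 2 and 3]{CTZ}.

\begin{lemm}\label{L8}
We have $W(x_1,x_2)=x_1\big(w_1(y)+w_{-1}(y)\big)$.
\end{lemm}

\begin{proof}
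A round trip determines a purchase time and a sale time, and both are stopping times. Conversely, any two stopping times determine a round trip: open at their minimum, close at their maximum, and take $u_1=1$ exactly when the purchase is not later than the sale. The two times can therefore be optimized separately, and Lemma \ref{L3} applies.
\end{proof}

\begin{lemm}\label{L9}
For all $y>0$, $b(y)+2\bar w(y)\le2\big(w_1(y)+w_{-1}(y)\big)$.
\end{lemm}

\begin{proof}
The claim is $2D\le2w_{-1}-b$. Put $\alpha=2D(y)/\Bs\ge0$ and $B=\E|yT-\beta|$. The identity $2x^+=|x|+x$ gives $2w_{-1}(y)-b(y)=\Bs B$ and
\begin{equation}\label{alpha}
\alpha=\E|\beta yTU-1|-\E|\beta yU-1|.
\end{equation}
We must show that $\alpha\le B$.

\smallskip\noindent\textbf{Case 1: $y\le\beta$.}
Let $\kappa=\phi(1)=\theta_1-\theta_0$. We have $\phi(z)\le\kappa$ for all $z$, and $\phi(z)=\E(zT-1)^+\le z\kappa$ for $z\le1$. So \eqref{D} gives
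\[
\alpha\le2\kappa\min\{1,\beta y\}\le2\kappa\sqrt{\beta y}\le\kappa(y+\beta).
\]
On the other hand, Lemma \ref{L2} gives
\begin{align*}
B&\ge\E\big[(yT-\beta)(\ind_{\{T>1\}}-\ind_{\{T\le1\}})\big]\\
&=\kappa(y+\beta)+(\beta-y)(1-\theta_0-\theta_1)\ge\kappa(y+\beta).
\end{align*}

\smallskip\noindent\textbf{Case 2: $y>\beta$.}
Put $\Phi(p,c)=\E|pU-c|$ and $\omega=1-2\eta_1$. The convex function $\Phi(\cdot,1)$ has right derivative $\omega$ at $1$. Since $1\le\beta^2<\beta y$,
\[
\Phi(\beta^2,1)-\Phi(\beta y,1)\le-\omega\beta(y-\beta).
\]
The convex function $\Phi(\beta y,\cdot)$ has left derivative $2\eta_0-1$ at $\beta y$. This is at most $\omega$ by Lemma \ref{L2}. Since $1<y/\beta\le\beta y$,
\[
\Phi(\beta y,y/\beta)-\Phi(\beta y,1)\le\omega(y-\beta)/\beta.
\]
Now insert into \eqref{alpha} each of the two decompositions
\begin{align*}
\beta yTU-1&=\beta U(yT-\beta)+(\beta^2U-1)\\
&=\beta^{-1}(yT-\beta)+T(\beta yU-y/\beta).
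\end{align*}
The triangle inequality, independence and $\E T=\E U=1$ give
\[
\alpha\le\beta\big(B-\omega(y-\beta)\big),\qquad \alpha\le\beta^{-1}\big(B+\omega(y-\beta)\big).
\]
Since $\alpha\ge0$, we may multiply these to get $\alpha^2\le B^2-\omega^2(y-\beta)^2\le B^2$.
\end{proof}

\section{Comparison Theorem with Short Positions}

\begin{thmm}\label{T3}
For every exponential L\'evy pair satisfying \eqref{ass}, every $K\in[0,1)$ and all $x_1,x_2>0$,
\[
W^\infty(x_1,x_2)\le2W(x_1,x_2).
\]
For every $C<2$ there are geometric Brownian motions with $\lambda>0$ satisfying \eqref{ass}, and a rate $K>0$, for which two round trips from $(1,1)$ earn more than $CW(1,1)$.
\end{thmm}

\begin{proof}
Fix a strategy and let $A_\pm=\{\tau_1<\infty,\ u_1=\pm1\}$. Let $J_\pm$ be the expected proceeds on $A_\pm$, so that the reward is $J_++J_-$. Put $\epsilon_j=1$ if the $j$th trade is a sale and $\epsilon_j=-1$ if it is a purchase. By $b\le-s$ and \eqref{rep},
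\[
J_+/x_1\le\E[e^{-r\tau_1}b(Y_{\tau_1});A_+]+\E\Big[f(Y_\zeta)\sum_{j=2}^{2n}\epsilon_j\ind_{\{\tau_j<\zeta\}};A_+\Big].
\]
The sum vanishes unless $\tau_1<\zeta$. On $A_+\cap\{\tau_1<\zeta\}$ it equals one minus the position just before $\zeta$, so it lies in $\{0,1,2\}$. By \eqref{rep}, Lemmas \ref{L8} and \ref{L9}, and \eqref{num},
\[
J_+\le x_1\E[e^{-r\tau_1}(b+2\bar w)(Y_{\tau_1});A_+]\le2\,\mathbb E[e^{-\rho\tau_1}W(X^1_{\tau_1},X^2_{\tau_1});A_+].
\]
Interchanging the stocks bounds $J_-$ by the last expression with $A_-$ in place of $A_+$. Add the two bounds and use Lemma \ref{L3}:
\[
J_++J_-\le2x_1P_{\tau_1}(w_1+w_{-1})(y)\le2W(x_1,x_2).
\]

For sharpness, take the model of Section \ref{S6} with $K=0$ and $x_1=x_2=1$. Then
\[
w_1(1)=\frac{\ell^q}{1+q},\qquad w_{-1}(1)=\frac{m^{-a}}{a-1}.
\]
Buy at time $0$, which costs nothing. At the time $\inf\{t:Y_t<\ell\}$, close the long position and open a short one. Make no other trade. By Lemma \ref{L3} this earns $2w_1(1)$, which is
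\begin{equation}\label{low2}
\frac{2w_1(1)}{w_1(1)+w_{-1}(1)}
\end{equation}
times $W(1,1)$. This ratio tends to $2$ as $a\to\infty$ with $q$ fixed. The passage to small $K>0$ is the same as in Theorem \ref{T1}.
\end{proof}

\section{A Numerical Example with Short Positions}

For $q=1$, the ratio \eqref{low2} takes the following values.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$a$ & $10$ & $100$ & $1000$\\
\hline
lower bound \eqref{low2} & $1.732$ & $1.971$ & $1.997$\\
\hline
\end{tabular}
\end{center}

When $K=0$, formula \eqref{free} also holds with $\pi_t\in\{-1,0,1\}$, and the proof of Lemma \ref{L4}(b) gives $W^\infty=x_1\E|f(Y_\zeta)|$. For the calibration of Section \ref{S7}, with $K=0$ and $x_1=x_2=1$, we find $W\approx0.158$ and $W^\infty\approx0.228$. Here repeated trading adds about $44\%$.

\end{document}
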